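# Technical Note—A Tight Sample Size Bound for Convex Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent samples of the job durations are needed to set appointment times for $n$ jobs in a given order. The durations may be correlated and need only have finite means. The underage and overage rates are positive and satisfy the convexity condition $u_{i+1}\le u_i+o_i$. Let $K=\max_k (u_k+o_k+\cdots+o_n)/\min\{u_k,o_k\}$. We show that with $O(K\epsilon^{-2}\ln(2/\delta))$ samples, with probability at least $1-\delta$, every schedule that minimizes the sample average cost has expected cost within a factor $1+\epsilon$ of the optimum. For every such cost vector, and for $\epsilon\le 1/4$ and $\delta\le 1/8$, no method can give this guarantee with a smaller order of samples. For rates in a fixed positive range, the sample size is therefore linear in $n$. The bound of Begen, Levi, and Queyranne (2012) grows as $n^6\ln n$.

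*Subject classifications:* appointment scheduling; sample average approximation; sample complexity; distribution-free guarantees.

## 1. Introduction

We revisit the sampling version of appointment scheduling introduced by Begen, Levi, and Queyranne (2012). They showed that the number of samples sufficient for a near-optimal schedule can be bounded without any knowledge of the duration distribution. We determine the correct order of this number, jointly in the number of jobs, the cost rates, the accuracy, and the confidence.

### 1.1. Appointment Scheduling Problem (ASP)

One processor serves jobs $1,\dots,n$ in that order. A *schedule* is a vector $\mathbf A=(A_1,\dots,A_{n+1})\in\mathbb R^{n+1}$ with $A_1=0$. Job $i$ becomes available at time $A_i$, and $A_{n+1}$ is the planned end of the session. For durations $\mathbf p=(p_1,\dots,p_n)$, the completion times are $C_1=p_1$ and $C_i=\max\{A_i,C_{i-1}\}+p_i$. Finishing job $i$ early costs $u_i$ per unit of time, and finishing it late costs $o_i$. The total cost is

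$$F(\mathbf A\mid\mathbf p)=\sum_{i=1}^n\big[o_i(C_i-A_{i+1})^+ +u_i(A_{i+1}-C_i)^+\big].$$

The schedule is chosen before the random vector $\mathbf p$ is seen. The ASP is to minimize $F(\mathbf A)=\mathrm E\,F(\mathbf A\mid\mathbf p)$. We write $\mathbf A^*$ for a minimizer and $F^*=F(\mathbf A^*)$.

### 1.2. Sampling-Based Appointment Scheduling

Suppose the scheduler sees only $N$ independent copies $\mathbf p^1,\dots,\mathbf p^N$ of $\mathbf p$. Sample average approximation (SAA) returns a schedule $\hat{\mathbf A}$ minimizing $N^{-1}\sum_i F(\mathbf A\mid\mathbf p^i)$. We ask how large $N$ must be so that, for every distribution, $F(\hat{\mathbf A})\le(1+\epsilon)F^*$ with probability at least $1-\delta$.

For integer durations and $\alpha$-monotone rates (see §2), Theorem 14 of Begen et al. (2012) gives the sufficient condition

$$N>\frac{4.5}{\epsilon^2}\left(\frac{n^2(n+1)(14o_{\max}+6u_{\max})}{\nu}\right)^2\ln\frac{2(5n^2+5)}{\delta},\tag{1}$$

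where $\nu$ is the smallest of the $2n$ rates. We show that the sample size is governed by

$$K=\max_{1\le k\le n}\frac{u_k+o_k+o_{k+1}+\cdots+o_n}{\min\{u_k,o_k\}},\qquad 2\le K\le\frac{u_{\max}+n\,o_{\max}}{\nu}.\tag{2}$$

The rest of this section discusses earlier work and lists our results. Section 2 records properties of the cost function, §3 gives the sampling analysis, and §4 concludes. The proofs are in the appendix.

### 1.3. Brief Literature Review

Denton and Gupta (2003) formulate appointment scheduling as a two-stage stochastic linear program. Begen and Queyranne (2011) establish discrete convexity and the existence of integer optimal schedules for integer durations. The work closest to ours is Begen et al. (2012) and its extension by Ge et al. (2014), who treat piecewise linear costs and give a sample size bound in that setting. We consider only linear rates. Other data-driven treatments prove consistency of SAA (Jafarnia-Jahromi and Jain 2017) or use Wasserstein ambiguity sets (Jiang et al. 2019). We know of no earlier distribution-free relative guarantee for the ASP with a sample size linear in $n$.

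For $n=1$ the ASP is the newsvendor problem, and $K=(u_1+o_1)/\min\{u_1,o_1\}$. In this case Levi et al. (2015), improving on Levi et al. (2007), show that $O(K\epsilon^{-2}\ln(2/\delta))$ samples suffice. Cheung and Simchi-Levi (2019) prove a matching lower bound at fixed confidence. Our lower bound embeds a two-point argument of their kind in the ASP. Base-stock inventory policies obey a recursion similar to that of the ASP. For bounded demands and additive error, their sample requirements are studied by Xie et al. (2024) and Qin et al. (2026).

Carmon et al. (2023) analyze SAA for general convex Lipschitz losses. In dimension $n$, with losses bounded by $b$ and additive error $e$, their bound includes terms of order $bn/e$ and $b^2/e^2$. In the ASP, the realized costs of two optimal schedules can differ by $KF^*$. These terms then become $nK/\epsilon$ and $K^2/\epsilon^2$, both quadratic in $n$ for identical rates.

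We borrow from Carmon et al. the idea of splitting the loss into a truncated linear part and a nonnegative remainder, and of estimating the remainder only up to a constant factor. We also use three other established techniques:

- approximation of a random walk at successive exit times, as in work on truncated variation (Łochowski 2011);
- the PAC-Bayesian change of measure on a doubled sample (see Catoni 2007);
- leave-one-out arguments for random subsets of constraints (Clarkson and Shor 1989, Helmbold et al. 1990).

### 1.4. Our Contributions

All results assume positive rates with $u_{i+1}\le u_i+o_i$.

1. We show that $O(K\epsilon^{-2}\ln(2/\delta))$ samples suffice for every SAA solution (Theorem 10). Compared with (1), the power of $n$ falls from six to one, the dependence on the cost ratio becomes linear, and $n$ disappears from the logarithm.

2. We prove a matching lower bound for every method and each individual cost vector, when $\epsilon\le1/4$ and $\delta\le1/8$ (Theorem 11 and Corollary 12).

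3. We weaken the hypotheses of (1). Durations need not be integer or bounded, provided their means are finite, and our condition on the rates is strictly weaker than $\alpha$-monotonicity.

The absolute constant in our upper bound is large, and we have not optimized it. The improvement is in the order of the bound. For small $n$, (1) may give the smaller number.

## 2. Preliminaries

Throughout, the durations are nonnegative and have finite means, and the rates satisfy the following condition.

**Definition 1.** The rates $(\mathbf u,\mathbf o)$ are *admissible* if they are positive and $w_j:=o_j+u_j-u_{j+1}\ge0$ for $1\le j\le n$, where $u_{n+1}=0$.

Conditions of this type are familiar from linear programming formulations of the ASP. The rates are $\alpha$-monotone if $u_i+\alpha_i$ is nonincreasing for some numbers $0\le\alpha_i\le o_i$. In that case $u_{j+1}\le u_j+\alpha_j\le u_j+o_j$, so positive $\alpha$-monotone rates are admissible. The converse fails for $\mathbf u=(1,2,3)$ and $\mathbf o=(1,1,1)$. We put

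$$D_k=\sum_{j\ge k}w_j=u_k+o_k+\cdots+o_n,\qquad\text{so that}\quad D_k\le K\min\{u_k,o_k\}.$$

For $z=(z_0,\dots,z_n)$, define $m_k(z)=\max_{0\le h\le k}z_h$, $s_k(z)=m_k(z)-z_k$, and

$$\Phi(z)=\sum_{k=1}^n\big[o_ks_k(z)+u_k(m_k(z)-m_{k-1}(z))\big].$$

Let $y=y(\mathbf A,\mathbf p)$ have coordinates $y_k=A_{k+1}-(p_1+\cdots+p_k)$ for $0\le k\le n$. By induction, $C_k=m_{k-1}(y)+p_1+\cdots+p_k$. Thus job $k$ is late by $s_k(y)$ and early by $m_k(y)-m_{k-1}(y)$, and

$$F(\mathbf A\mid\mathbf p)=\Phi(y(\mathbf A,\mathbf p)).$$

We measure the variability of $z_0,\dots,z_j$ in three ways:

$$\operatorname{osc}_j(z)=\max_{k\le j}z_k-\min_{k\le j}z_k,\qquad V_j(z)=\sum_{k=1}^j|z_k-z_{k-1}|,\qquad R_j(z)=m_j(z)-z_0+2\sum_{k=1}^js_k(z).$$

**Lemma 2.** *Let $\mathbf c=(u_1,o_1,\dots,o_n)$.*

*(a) $\Phi(z)=\sum_jw_jm_j(z)-\mathbf c\cdot z$. The function $\Phi$ is nonnegative, convex, and positively homogeneous. It is unchanged when a constant is added to all coordinates.*

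*(b) $R_j$ is convex, $\operatorname{osc}_j\le V_j\le R_j$, and $\sum_jw_jR_j\le2K\Phi$.*

*(c) $\Phi(z)+\Phi(-z)=\sum_jw_j\operatorname{osc}_j(z)\le K\Phi(z)$.*

*(d) $F$ attains its minimum, and $|F(\mathbf A\mid\mathbf p)-F(\mathbf A'\mid\mathbf p)|\le K(F(\mathbf A)+F(\mathbf A'))$ for all schedules $\mathbf A,\mathbf A'$ and all $\mathbf p$.*

From now on, $y$ denotes the random vector $y(\mathbf A^*,\mathbf p)$. The next lemma is the optimality condition at $\mathbf A^*$. It is a probabilistic form of the subdifferential description used by Begen et al. (2012).

**Lemma 3.** *Allowing randomized tie-breaking, there are random indices $J_j\in\{0,\dots,j\}$ with $y_{J_j}=m_j(y)$, for $1\le j\le n$, whose probability vectors $\mu^{(j)}$ satisfy $\sum_jw_j\mu^{(j)}=\mathbf c$. Consequently,*

$$\Phi(z)=\sum_{j=1}^nw_j\big(m_j(z)-\mu^{(j)}\cdot z\big)\quad\text{for all }z.\tag{3}$$

## 3. Sampling Approach

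We analyze the terms of (3) one at a time. Lemma 4 splits the change in a term into a clipped linear part and a nonnegative remainder, and Lemma 5 controls the linear part. Lemmas 6–8 show that the sample average of the remainder cannot be much smaller than a fixed fraction of its expectation. Lemma 9 combines the two parts. Summing over the terms and applying a concentration inequality gives the main theorem.

The symbol $\kappa$ denotes a positive absolute constant that may change from one occurrence to the next. Constants with subscripts are fixed. Each supremum below is of a continuous function over a subset of Euclidean space, so it may be restricted to a countable dense subset.

In Lemmas 4–9 we fix $j$ and restrict vectors to the coordinates $0,\dots,j$. We write $J,\mu,\operatorname{osc},V,R$ for $J_j,\mu^{(j)},\operatorname{osc}_j,V_j,R_j$. We also fix

$$\theta=1/320\qquad\text{and}\qquad 0<\lambda\le1/2.$$

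The pairs $(y^i,J^i)$ are independent copies of $(y,J)$. A superscript $i$ denotes evaluation at the $i$th copy, and $\hat{\mathrm E}$ is the average over the first $N$ copies.

Let $\Delta_k=m_j(y)-y_k$, $\bar\Delta=\mathrm E\Delta$, and $\rho=\mu\cdot\bar\Delta$. For a displacement $d\in\mathbb R^{j+1}$ of the schedule, let

$$G_d=m_j(y+d)-m_j(y)=\max_k(d_k-\Delta_k),\qquad g_d=G_d-\mu\cdot d,\qquad\beta(d)=\mathrm Eg_d.$$

Since $G_d\ge d_J$, we have $\beta(d)\ge0$. Put $\mathcal R(d)=\mathrm E[R(y)+R(y+d)]$. Lemma 2(b), the triangle inequality, and Jensen's inequality give

$$V(d)\le\mathcal R(d),\qquad R(\mathrm Ey+d)\le\mathcal R(d),\qquad\rho\le\mathrm E\operatorname{osc}(y)\le\mathcal R(d).\tag{4}$$

Let $\mathcal N$ be the set of vectors $d$ that have a zero coordinate and satisfy

$$\mu\{k:d_k>0\}\le\theta\le\mu\{k:d_k\ge0\}.$$

Any $d$ can be moved into $\mathcal N$ by subtracting from all its coordinates the largest coordinate value $v$ with $\mu\{k:d_k\ge v\}\ge\theta$. This changes neither $g_d$ nor $\mathcal R(d)$.

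Write $[x]_h=\max\{-h,\min\{x,h\}\}$. For $d\in\mathcal N$ define

$$H=\theta^{-1}\mu\cdot\Delta+2\rho+\bar\Delta_J,\qquad L_d=[d_J]_H,\qquad B_d=G_d-L_d.$$

The clipping level $H$ does not depend on $d$, and $\mathrm EH=(\theta^{-1}+3)\rho$.

**Lemma 4.** *For $d\in\mathcal N$, we have $B_d\ge0$ and $\mathrm EL_d\ge\mu\cdot d-2\theta\beta(d)$.*

**Lemma 5.** *The clipped linear part satisfies*

$$\mathrm E\sup_{d\in\mathcal N}\Big[\mathrm EL_d-\hat{\mathrm E}L_d-\frac{8V(d)}{\lambda N}\Big]\le4\lambda\,\mathrm EH.$$

To treat the remainder we use $2N$ copies, indexed by $U=\{1,\dots,2N\}$. For each level $t>0$, we seek a short description of the copies on which $B_d$ is large compared with $t$. The description lengths must have a small integral over $t$. We first describe $L_d$.

**Lemma 6.** *Fix the $2N$ copies. For each $t>0$ there is a probability distribution $\Pi_t^0$ on a countable subset of $\mathbb R^U$ such that the following holds. For every $d\in\mathcal N$ there are vectors $\ell=\ell(d,t)$ with*

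$$0\le L_d^i-\ell_i\le\begin{cases}t/2&\text{if }t\ge8\lambda^2H^i,\\ 2H^i&\text{otherwise,}\end{cases}\tag{5}$$

*and*

$$\int_0^\infty\ln\frac1{\Pi^0_t(\ell(d,t))}\,dt\le24\lambda\sum_{i\in U}H^i+\frac{32V(d)}{\lambda}.$$

We then predict $G_d^i$ from information about a random set $S$ of copies and a random set $Q$ of coordinates. In the next lemma, $\Gamma_i$ will bound the amount by which the prediction for copy $i$ is too high. These errors telescope, and so we lose no logarithmic factor when we integrate over $t$. A minimum over an empty set is $+\infty$.

**Lemma 7.** *Let $z\in\mathbb R^{j+1}$ and $M\ge0$. For $i\in U$, let $x^i\in\mathbb R_+^{j+1}$ and $\omega_i=\max_kx_k^i$. Form $S\subseteq U$ and $Q\subseteq\{0,\dots,j\}$ by including each element independently with probability $\theta$. Define*

$$b_k^i=\min_{l\in S\setminus\{i\}}\min\Big\{x_k^l,\ \min_{h\in Q,\,h>k}\big(x_h^l+m_h(z)-z_k\big)\Big\},\qquad\Gamma_i=\max_k\,(b_k^i-x_k^i)^+.$$

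*Then*

$$\mathrm E\sum_{i\in U}\min\{\Gamma_i,M\}\le\frac2{\theta^3}\Big(R(z)+\frac{M+\sum_i\omega_i}{2N}\Big).$$

**Lemma 8.** *The remainder satisfies*

$$\mathrm E\sup_{d\in\mathcal N}\Big[\mathrm EB_d-80\,\hat{\mathrm E}B_d-\frac{\kappa\,\mathcal R(d)}{\lambda N}\Big]\le\kappa\lambda\rho.$$

Lemmas 4, 5, and 8 give the estimate we need for one term of (3).

**Lemma 9.** *There is an absolute constant $\kappa_1$ such that*

$$\mathrm E\sup_{d\in\mathbb R^{j+1}}\Big[\frac{\beta(d)}{160}-\hat{\mathrm E}g_d-\frac{\kappa_1\mathcal R(d)}{\lambda N}\Big]\le\kappa_1\lambda\rho.$$

With the weights $w_j$, the quantities $\rho$ add up to $F^*$, and the quantities $\mathcal R(d)$ add up to at most $2K(F^*+F(\mathbf A))$. The choice $\lambda=\sqrt{K/N}$ balances the two and leads to our main result.

**Theorem 10.** *There is an absolute constant $\kappa_0$ with the following property. Let the rates be admissible, and let the durations have any joint distribution with finite means. Let $0<\epsilon\le1$ and $0<\delta<1$. If*

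$$N\ge\kappa_0\,\frac K{\epsilon^2}\ln\frac2\delta,$$

*then, with probability at least $1-\delta$, every SAA solution satisfies $F(\hat{\mathbf A})\le(1+\epsilon)F^*$. Moreover, if $N\ge\kappa_0K$, every measurable choice of SAA solution satisfies*

$$\mathrm EF(\hat{\mathbf A})\le\big(1+\kappa_0\sqrt{K/N}\big)F^*.$$

The next theorem applies to all methods of turning samples into a schedule, including randomized ones.

**Theorem 11.** *Let the rates be admissible, $0<\epsilon\le1/4$, and $0<\delta<1/4$. There are two distributions on $\{1,2,3\}^n$ with the following property. If, under each of them, a method using $N$ samples returns a schedule of expected cost at most $(1+\epsilon)F^*$ with probability at least $1-\delta$, then*

$$N\ge\frac K{64\epsilon^2}\ln\frac1{4\delta}.$$

Since $\ln(1/(4\delta))\ge\frac14\ln(2/\delta)$ for $\delta\le1/8$, the two bounds match.

**Corollary 12.** *For all admissible rates, $0<\epsilon\le1/4$, and $0<\delta\le1/8$, the least sample size that permits a distribution-free $(1+\epsilon)$ guarantee with confidence $1-\delta$ is $\Theta(K\epsilon^{-2}\ln(1/\delta))$. The implied constants are absolute, and SAA attains this order. For identical rates $u_i=u$ and $o_i=o$, the sample size is*

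$$\Theta\Big(\frac{u+no}{\min\{u,o\}}\cdot\frac{\ln(1/\delta)}{\epsilon^2}\Big).$$

**Remark 13.** Suppose $A_{n+1}$ is fixed at a given due date, in both the true and the sampled problem. Then Theorem 10 holds with $K$ replaced by $\chi K$, where $\chi=1+\max\{u_n,o_n\}/\nu$. For rates in a fixed positive range this is still linear in $n$. We do not claim that the factor $\chi$ is necessary.

## 4. Conclusion

For admissible rates, the number of samples needed for a distribution-free relative guarantee is determined, up to absolute constants, by $K$, $\epsilon$, and $\delta$ in the range of Corollary 12. The number of jobs enters only through $K$, which reflects how much cost one delay can pass on to later jobs. Choosing $n$ appointment times jointly from correlated data adds no further factor. We have not settled the best constant, the case of nonadmissible rates, or the exact dependence on the rates under a due date.

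## Appendix. Proofs

### Proof of Lemma 2

(a) The formula follows by collecting the coefficients of each $m_j$ and using $m_0=z_0$. It gives convexity and homogeneity because $w_j\ge0$. The other two properties are clear from the definition of $\Phi$.

(b) Convexity of $R_j$ and the inequality $\operatorname{osc}_j\le V_j$ are immediate. We have $z_k-z_{k-1}=(m_k-m_{k-1})-s_k+s_{k-1}$ and $s_0=0$, so $V_j\le R_j$. Finally,

$$\sum_jw_jR_j=\sum_{k=1}^nD_k(m_k-m_{k-1}+2s_k)\le2K\Phi.$$

(c) The equality follows from (a). When $z_k$ is appended, the maximum rises by $m_k-m_{k-1}$ and the minimum falls by at most $s_k$. Hence

$$\sum_jw_j\operatorname{osc}_j=\sum_{k=1}^nD_k(\operatorname{osc}_k-\operatorname{osc}_{k-1})\le\sum_{k=1}^nD_k(m_k-m_{k-1}+s_k)\le K\Phi.$$

(d) The function $\|z\|=\Phi(z)+\Phi(-z)$ is a seminorm. Put $d_k=A_{k+1}-A'_{k+1}$. By subadditivity, $|F(\mathbf A\mid\mathbf p)-F(\mathbf A'\mid\mathbf p)|\le\|d\|$. For every $\mathbf p'$, part (c) gives

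$$\|d\|\le\|y(\mathbf A,\mathbf p')\|+\|y(\mathbf A',\mathbf p')\|\le K\big(F(\mathbf A\mid\mathbf p')+F(\mathbf A'\mid\mathbf p')\big).$$

Averaging over $\mathbf p'$ gives $\|d\|\le K(F(\mathbf A)+F(\mathbf A'))$, which proves the inequality. Also $\|d\|\ge w_n\operatorname{osc}_n(d)$, with $w_n>0$ and $d_0=0$. So the continuous function $F$ has bounded sublevel sets and attains its minimum. ∎

### Proof of Lemma 3

Let $I_j=\{k\le j:y_k=m_j(y)\}$, and let $\mathbf 1_k$ be the $k$th unit vector. Consider the polytope

$$\mathcal M=\sum_jw_j\sum_{\emptyset\ne I\subseteq\{0,\dots,j\}}\operatorname{Prob}\{I_j=I\}\operatorname{conv}\{\mathbf 1_k:k\in I\}.$$

By dominated convergence, the right derivative of $\tau\mapsto\mathrm E\Phi(y+\tau d)$ at zero is

$$\sum_jw_j\,\mathrm E\max_{k\in I_j}d_k-\mathbf c\cdot d=\max_{x\in\mathcal M}(x-\mathbf c)\cdot d.$$

This is nonnegative for every $d\in\mathbb R^{n+1}$, because $\mathbf A^*$ is optimal and $\Phi$ is invariant under adding constants. By separation, $\mathbf c\in\mathcal M$.

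A representation of $\mathbf c$ as a point of $\mathcal M$ specifies a probability vector on $I$ for each pair $(j,I)$. Draw $J_j$ from this vector when $I_j=I$. Then $\sum_jw_j\mu^{(j)}=\mathbf c$, and (3) follows from Lemma 2(a). ∎

### Proof of Lemma 4

Because $\mu\{k:d_k\ge0\}\ge\theta$,

$$G_d\ge-\min_{k:\,d_k\ge0}\Delta_k\ge-\theta^{-1}\mu\cdot\Delta\ge-H.$$

Together with $G_d\ge d_J$, this gives $G_d\ge L_d$.

Let $\gamma=(\mathrm EG_d)^+$. Taking expectations in $G_d\ge d_k-\Delta_k$ gives $d_k\le\gamma+\bar\Delta_k$. Since $\mu\{k:d_k>0\}\le\theta$, it follows that $\mu\cdot d\le\theta\gamma+\rho$. Now $\mathrm EG_d=\beta(d)+\mu\cdot d$, so $\gamma\le\beta(d)+\theta\gamma+\rho$, and hence $\gamma\le2\beta(d)+2\rho$.

Therefore $d_J-H\le2\beta(d)$. The event $d_J>H$ implies $d_J>0$, so it has probability at most $\theta$. Taking expectations in $L_d\ge d_J-(d_J-H)^+$ completes the proof. ∎

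### Proof of Lemma 5

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. By symmetrization, with half of the penalty assigned to each of the two samples, the left side is at most

$$\frac2N\,\mathrm E\sup_{d\in\mathcal N}\Big[\sum_{i=1}^N\sigma_iL_d^i-\frac{4V(d)}\lambda\Big].\tag{6}$$

We use the representation

$$L_d^i=\int_0^\infty1\{H^i>t\}\big(1\{d_{J^i}>t\}-1\{d_{J^i}<-t\}\big)\,dt.$$

Fix the copies and $t>0$. List the $N_t$ copies with $H^i>t$ in nondecreasing order of $J^i$. Their signs form a simple random walk of length $N_t$. Let $a=\lceil1/\lambda\rceil\le2/\lambda$. Mark time zero, and then successively mark each first time at which the walk is at distance $a$ from its value at the previous mark.

Let $\xi_t$ be the number of marks after time zero. The increments between successive marks, stopped at time $N_t$, are orthogonal martingale increments. Hence $a^2\mathrm E_\sigma\xi_t\le N_t$.

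The walk stays within $a$ of its last marked value, and the marked values have total variation $a\xi_t$. So the sum of the signs over any $h$ disjoint runs of the list has absolute value at most $a\xi_t+2ah$.

Let $h_t$ be the total number of maximal intervals of the two sets $\{k:d_k>t\}$ and $\{k:d_k<-t\}$. Since $d$ has a zero coordinate, each such interval has its own crossing of the level $t$ or $-t$ by consecutive coordinates. Thus $\int_0^\infty h_t\,dt\le V(d)$, and

$$\sum_i\sigma_iL_d^i\le2a\int_0^\infty\xi_t\,dt+2aV(d).$$

The first term does not depend on $d$, and its expectation is at most $2N\,\mathrm EH/a\le2\lambda N\,\mathrm EH$. The second is at most $4V(d)/\lambda$. Substituting in (6) proves the lemma. ∎

### Proof of Lemma 6

Put $\eta=t/8$. List the copies with $H^i>\eta$ in nondecreasing order of $J^i$. Along this list, generate integers $q_i$ by a random walk started at zero, whose independent steps take the value $r\in\mathbb Z$ with probability $\frac{1-\lambda}{1+\lambda}\lambda^{|r|}$. For $i\in U$ set

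$$\ell_i=\begin{cases}[\eta q_i]_{H^i}-2\eta&\text{if }\eta<H^i\le\eta/\lambda^2,\\ -H^i&\text{otherwise.}\end{cases}$$

Let $\Pi_t^0$ be the distribution of $\ell$.

Given $d\in\mathcal N$, we choose a particular sequence $q$. Let

$$\psi_\eta(x)=\operatorname{sgn}(x)\big(\min\{|x|,\eta/\lambda^2\}-\eta\big)^+,$$

applied to vectors coordinatewise. Consider the piecewise linear path that starts at zero and visits the values $\psi_\eta(d_{J^i})$ in the order of the list. Since $d$ has a zero coordinate, the path has length at most $2V(\psi_\eta(d))$.

Let $\eta q_i$ be the last multiple of $\eta$ visited by the path up to and including its vertex for copy $i$. Then $|\eta q_i-\psi_\eta(d_{J^i})|\le\eta$. Moving from one multiple to another takes length at least $\eta$, so the absolute steps of $q$ sum to at most $2V(\psi_\eta(d))/\eta$. Let $\ell(d,t)$ be the vector given by this $q$.

Suppose $\eta<H^i\le\eta/\lambda^2$. The number $\eta q_i$ is within $2\eta$ of $[d_{J^i}]_{\eta/\lambda^2}$. Clipping both numbers at $H^i$ gives $0\le L_d^i-\ell_i\le4\eta=t/2$. For all other $i$ we have $0\le L_d^i-\ell_i\le2H^i$, which is less than $t/2$ when $H^i\le\eta$. This proves (5).

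Since $\ln\frac{1+\lambda}{1-\lambda}\le3\lambda$,

$$\ln\frac1{\Pi_t^0(\ell(d,t))}\le3\lambda\,\#\{i:H^i>\eta\}+2\ln(1/\lambda)\,\frac{V(\psi_\eta(d))}\eta.$$

Almost everywhere, $\psi_\eta'(x)=1\{\lambda^2|x|<\eta<|x|\}$. By Fubini's theorem,

$$\int_0^\infty V(\psi_\eta(d))\,\frac{d\eta}{\eta}=2\ln(1/\lambda)V(d).$$

Integrating with $dt=8\,d\eta$ and using $\ln^2(1/\lambda)\le1/\lambda$ gives the stated bound. ∎

### Proof of Lemma 7

Let $\Gamma_i'=\max_{k\in Q}(b_k^i-x_k^i)^+$, with value zero if $Q$ is empty. Fix $t>0$. Given $S$, the event that $k$ is the largest index with $b_k^i-x_k^i>t$ depends only on $Q\cap\{k+1,\dots,j\}$. On this event, $k$ belongs to $Q$ with conditional probability $\theta$. Therefore

$$\operatorname{Prob}\{\Gamma_i'>t\}\ge\theta\operatorname{Prob}\{\Gamma_i>t\}.$$

Also, $\Gamma_i'$ is independent of the event $i\in S$. Integrating over $t\in(0,M)$ gives

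$$\mathrm E\sum_{i\in U}\min\{\Gamma_i,M\}\le\theta^{-2}\,\mathrm E\sum_{i\in S}\min\{\Gamma_i',M\}.\tag{7}$$

Renumber so that $\omega_1\le\dots\le\omega_{2N}$. Extend the trials that define $S$ to an infinite sequence, and let $Y$ be the position of the second success. Then $\mathrm EY=2/\theta$. We claim that

$$\sum_{i\in S}\min\{\Gamma_i',M\}\le R(z)+Y\,\frac{M+\sum_i\omega_i}{2N}.\tag{8}$$

If $Y>2N$, then $|S|\le1$, the left side is at most $M$, and (8) holds.

Suppose $Y\le2N$. For each $i\in S$ with $\Gamma_i'>0$, choose a coordinate in $Q$ at which $\Gamma_i'$ is attained. Two such indices $i\ne l$ cannot choose the same coordinate $k$, since that would give both $x_k^l>x_k^i$ and $x_k^i>x_k^l$. If there are no such indices, (8) is trivial. Otherwise list them as $i_1,\dots,i_r$, with chosen coordinates $k_1<\dots<k_r$.

For $v<r$, take $l=i_{v+1}$ and $h=k_{v+1}$ in the definition of $b_{k_v}^{i_v}$. This gives

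$$\Gamma'_{i_v}\le\big(x_{k_{v+1}}^{i_{v+1}}-x_{k_v}^{i_v}\big)+\big(m_{k_{v+1}}(z)-m_{k_v}(z)\big)+s_{k_v}(z).$$

One of the first two members of $S$ differs from $i_r$, so $\Gamma'_{i_r}\le\omega_Y-x_{k_r}^{i_r}$. Adding these inequalities, we obtain

$$\sum_{i\in S}\Gamma_i'\le\omega_Y+m_j(z)-z_0+\sum_ks_k(z)\le\omega_Y+R(z).$$

Finally, $\omega_Y\le\sum_i\omega_i/(2N-Y+1)\le Y\sum_i\omega_i/(2N)$. This proves (8), and the lemma follows from (7). ∎

### Proof of Lemma 8

From each pair $\{i,N+i\}$, independently place a uniformly chosen member in $U_1$ and the other in $U_2$. By Jensen's inequality and exchangeability, it suffices to prove

$$\mathrm E\sup_{d\in\mathcal N}\Big[\frac1{16}\sum_{i\in U_2}B_d^i-5\sum_{i\in U_1}B_d^i-\frac{\kappa\mathcal R(d)}\lambda\Big]\le\kappa\lambda N\rho.\tag{9}$$

Condition on the $2N$ copies. Put $\bar y=\mathrm Ey$ and $M=\max_{i\in U}(\operatorname{osc}(y^i)+H^i)$.

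*Step 1: A random set that does not depend on $d$.* Fix $t>0$. A *code* consists of a vector $\ell$, labels $a_i$ for $i\in U$, and labels $a'_h$ for $0\le h\le j$. Under the reference distribution $\Pi_t$, these are independent and $\ell$ has distribution $\Pi_t^0$. Each label equals $r\in\{0,1,\dots\}$ with probability $2\theta/((r+1)(r+2))$, and equals $+\infty$ with probability $1-2\theta$.

A code determines the numbers

$$e_k=\min_{l\in U}(\Delta_k^l+\ell_l+ta_l),\qquad\tilde e_k=\min\Big\{e_k,\ \min_{h>k}(e_h+\bar y_h-\bar y_k+ta_h')\Big\},$$

and the set

$$T=\Big\{i\in U:\max_k(\tilde e_k-\Delta_k^i)-\ell_i>2t\Big\}.$$

Neither $\Pi_t$ nor the map from codes to sets depends on $d$ or on the split $(U_1,U_2)$.

Let $W=\frac12|T\cap U_2|-2|T\cap U_1|$. For a fixed $T$, the expectation of $\exp(W)$ over the split is a product over the pairs. Each factor is $1$, $\frac12(\exp(1/2)+\exp(-2))$, or $\exp(-3/2)$, so the product is at most one. By Jensen's inequality, $X_t=\ln\mathrm E_{\Pi_t}\exp(W)$ has nonpositive expectation over the split. Also $|X_t|\le2N$.

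For every split and every distribution $\Pi'$ on codes, the variational inequality for relative entropy gives

$$\mathrm E_{\Pi'}W\le\operatorname{KL}(\Pi'\,\|\,\Pi_t)+X_t.\tag{10}$$

*Step 2: A distribution adapted to $d$.* Fix $d\in\mathcal N$. Let $z=\bar y+d$ and $\ell=\ell(d,t)$. Give the labels $a_i$ and $a'_h$ the *targets*

$$r_i=\lfloor(G_d^i-\ell_i)/t\rfloor,\qquad r_h'=\lfloor s_h(z)/t\rfloor.$$

These are nonnegative, by Lemma 4 and (5).

Under $\Pi'=\Pi'_{d,t}$, the vector $\ell$ is fixed and the labels are independent. A label with target zero keeps its reference distribution. A label with target $r\ge1$ equals $r$ with probability $\theta$ and $+\infty$ otherwise. Thus every label is at least its target, and equals its target with probability exactly $\theta$.

Let $S=\{i:a_i=r_i\}$ and $Q=\{h:a_h'=r_h'\}$. For every $t$, these sets have the distribution in Lemma 7. We apply that lemma with $z$, $M$, and

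$$x_k^i=G_d^i+\Delta_k^i-d_k=m_j(y^i+d)-(y_k^i+d_k)\ge0.$$

These inputs do not depend on $t$, and $\omega_i=\operatorname{osc}(y^i+d)\le\operatorname{osc}(y^i)+V(d)$.

*Step 3: Inclusions for $T$ under $\Pi'$.* Since the labels are at least their targets, $e_k\ge\min_l(\Delta_k^l+G_d^l)-t\ge d_k-t$. For $h>k$, it follows that

$$e_h+\bar y_h-\bar y_k+ta_h'\ge m_h(z)-\bar y_k-2t\ge d_k-2t.$$

So $\tilde e_k\ge d_k-2t$, and hence $\max_k(\tilde e_k-\Delta_k^i)-\ell_i\ge B_d^i-2t$. Therefore

$$\{i:B_d^i>4t\}\subseteq T.\tag{11}$$

In the other direction, $e_k\le d_k+x_k^l$ for every $l\in S$ and every $k$. For $l\in S$ and $h\in Q$ with $h>k$, this gives

$$e_h+\bar y_h-\bar y_k+ta_h'\le d_k+x_h^l+m_h(z)-z_k.$$

Thus $\tilde e_k\le d_k+b_k^i$, and $\max_k(\tilde e_k-\Delta_k^i)\le G_d^i+\Gamma_i$. If $r_i=0$ and $\Gamma_i\le t$, then $i\notin T$. By (5), $r_i\ge1$ requires $B_d^i\ge t/2$ or $t<8\lambda^2H^i$. Therefore

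$$T\subseteq\{i:B_d^i\ge t/2\}\cup\{i:t<8\lambda^2H^i\}\cup\{i:\Gamma_i>t\}.\tag{12}$$

*Step 4: The relative entropy.* Write $\operatorname{KL}_t=\operatorname{KL}(\Pi'_{d,t}\,\|\,\Pi_t)$. A label with target zero contributes nothing. A label with target $r\ge1$ contributes

$$\theta\ln\frac{(r+1)(r+2)}2+(1-\theta)\ln\frac{1-\theta}{1-2\theta}\le2\theta\ln(1+r)+2\theta\le5\theta\ln(1+r).$$

Hence

$$\operatorname{KL}_t\le\ln\frac1{\Pi_t^0(\ell)}+5\theta\sum_i\ln(1+r_i)+5\theta\sum_h\ln(1+r_h').$$

For every $x\ge0$,

$$\int_0^\infty\ln(1+\lfloor x/t\rfloor)\,dt=\sum_{r\ge1}\frac xr\ln\Big(1+\frac1r\Big)\le2x.\tag{13}$$

If $t\ge8\lambda^2H^i$, then (5) gives $r_i\le\lfloor B_d^i/t+1/2\rfloor\le\lfloor2B_d^i/t\rfloor$. If $t<8\lambda^2H^i$, then $t<2H^i$ and

$$1+r_i\le\big(1+\lfloor2B_d^i/t\rfloor\big)(2+2H^i/t)\le\big(1+\lfloor2B_d^i/t\rfloor\big)\frac{6H^i}{t}.$$

Since $\ln x\le\sqrt x$, the integral of $\ln(6H^i/t)$ over $0<t<8\lambda^2H^i$ is at most $14\lambda H^i$. So (13) gives

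$$\int_0^\infty\ln(1+r_i)\,dt\le4B_d^i+14\lambda H^i,\qquad\sum_h\int_0^\infty\ln(1+r_h')\,dt\le R(z).$$

Using Lemma 6, (4), and $20\theta=1/16$, we conclude that

$$\int_0^\infty\operatorname{KL}_t\,dt\le\frac1{16}\sum_{i\in U}B_d^i+\kappa\lambda\sum_{i\in U}H^i+\frac{\kappa\mathcal R(d)}\lambda.\tag{14}$$

*Step 5: Integration over the levels.* By (10)–(12),

$$\begin{aligned}&\tfrac12\#\{i\in U_2:B_d^i>4t\}-2\,\#\{i\in U_1:B_d^i\ge t/2\}\\&\qquad\le2\,\#\{i:t<8\lambda^2H^i\}+2\sum_{i\in U}\operatorname{Prob}\{\Gamma_i>t\}+\operatorname{KL}_t+X_t,\end{aligned}\tag{15}$$

where the probability is over $(S,Q)$.

We have $\max_kd_k-\operatorname{osc}(y^i)\le G_d^i\le\max_kd_k$ and $|L_d^i|\le H^i$. So every $B_d^i$ is within $M$ of $\max_kd_k$. If $t>M$ and some $B_d^i$ exceeds $4t$, then all of them exceed $2t$. The left side of (15) is therefore nonpositive for $t>M$.

The integral of the left side over all $t>0$ is $\frac18\sum_{U_2}B_d^i-4\sum_{U_1}B_d^i$. It is at most the integral of the right side over $(0,M]$. Applying Lemma 7, (14), and (4), and using $B_d^i\ge0$, we obtain

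$$\frac1{16}\sum_{U_2}B_d^i-5\sum_{U_1}B_d^i-\frac{\kappa\mathcal R(d)}\lambda\le\kappa\lambda\sum_UH^i+\frac\kappa N\sum_U\big(\operatorname{osc}(y^i)+H^i\big)+\int_0^MX_t\,dt.$$

The right side does not depend on $d$. Take the supremum over $d$ and then expectations. The first term contributes at most $\kappa\lambda N\rho$, and the last contributes at most zero. By (4), the middle term contributes at most $\kappa\,\mathrm E\operatorname{osc}(y)\le\kappa\inf_d\mathcal R(d)$. It is absorbed by increasing the constant in the penalty on the left. This proves (9). ∎

### Proof of Lemma 9

We may restrict $d$ to $\mathcal N$. By Lemma 4,

$$\mathrm EL_d+\frac{\mathrm EB_d}{80}-\mu\cdot d=\frac{\beta(d)}{80}+\frac{79}{80}(\mathrm EL_d-\mu\cdot d)\ge\Big(\frac1{80}-2\theta\Big)\beta(d)=\frac{\beta(d)}{160}.$$

Since $\hat{\mathrm E}g_d=\hat{\mathrm E}L_d+\hat{\mathrm E}B_d-\mu\cdot d$, it follows that

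$$\frac{\beta(d)}{160}-\hat{\mathrm E}g_d\le(\mathrm EL_d-\hat{\mathrm E}L_d)+\frac1{80}(\mathrm EB_d-80\,\hat{\mathrm E}B_d).$$

Now apply Lemmas 5 and 8, together with (4). ∎

### Proof of Theorem 10

For a schedule $\mathbf A$, put $d_k=A_{k+1}-A^*_{k+1}$ and $f_{\mathbf A}=F(\mathbf A\mid\mathbf p)-F(\mathbf A^*\mid\mathbf p)$. We restore the index $j$ in the notation of Lemma 9. By (3) and Lemma 2(b),

$$f_{\mathbf A}=\sum_jw_jg_{j,d},\qquad\sum_jw_j\rho_j=F^*,\qquad\sum_jw_j\mathcal R_j(d)\le2K(2F^*+\mathrm Ef_{\mathbf A}).\tag{16}$$

Take $\lambda=\sqrt{K/N}$, so that $K/(\lambda N)=\lambda$. If $\kappa_0$ is large enough, either hypothesis on $N$ gives $\lambda\le1/2$ and $2\kappa_1\lambda\le1/320$. Multiply the inequality of Lemma 9 by $w_j\ge0$ and sum over $j$. The supremum of a sum is at most the sum of the suprema, so (16) yields

$$\mathrm E\sup_{\mathbf A}\Big[\frac{\mathrm Ef_{\mathbf A}}{320}-\hat{\mathrm E}f_{\mathbf A}\Big]\le5\kappa_1\sqrt{K/N}\,F^*.\tag{17}$$

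Every SAA solution has $\hat{\mathrm E}f_{\hat{\mathbf A}}\le0$. Thus (17) proves the bound on $\mathrm EF(\hat{\mathbf A})$. If $F^*=0$, the supremum in (17) is nonnegative with mean zero, so almost surely every SAA solution has zero cost. Otherwise we rescale the rates so that $F^*=1$.

We use the inequality of Bousquet (2002) in the following form. Let $Z=\sup_h\hat{\mathrm E}h$ over a countable class of functions with $\mathrm Eh=0$, $|h|\le b$, and $\mathrm Eh^2\le v$. Then, for $x>0$, with probability at least $1-\exp(-x)$,

$$Z\le\mathrm EZ+\sqrt{\frac{2x(v+2b\,\mathrm EZ)}N}+\frac{bx}{3N}.$$

Let $\mathcal B=\{\mathbf A:F(\mathbf A)=1+\epsilon\}$ and $Z=\sup_{\mathbf A\in\mathcal B}(\mathrm Ef_{\mathbf A}-\hat{\mathrm E}f_{\mathbf A})$. On $\mathcal B$ we have $\mathrm Ef_{\mathbf A}=\epsilon$. Lemma 2(d) gives $|f_{\mathbf A}|\le3K$, and nonnegativity of the costs gives $\mathrm E|f_{\mathbf A}|\le3$. So we may take $b=4K$ and $v=9K$.

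By (17), $\mathrm EZ\le\frac{319}{320}\epsilon+5\kappa_1\sqrt{K/N}$, which is at most one for large $\kappa_0$. With $x=\ln(1/\delta)$, we find that with probability at least $1-\delta$,

$$Z\le\frac{319}{320}\epsilon+5\kappa_1\sqrt{\frac KN}+\sqrt{\frac{34Kx}N}+\frac{4Kx}{3N}.$$

For a sufficiently large absolute constant $\kappa_0$, the hypothesis on $N$ makes the right side smaller than $\epsilon$. On this event, $\hat{\mathrm E}f_{\mathbf A}>0$ for all $\mathbf A\in\mathcal B$.

Suppose an SAA solution had $F(\hat{\mathbf A})>1+\epsilon$ on this event. The segment from $\mathbf A^*$ to $\hat{\mathbf A}$ would meet $\mathcal B$. But $\hat{\mathrm E}f_{\mathbf A}$ is convex in $\mathbf A$ and nonpositive at both ends of the segment. This is a contradiction. ∎

### Proof of Theorem 11

Let $k$ attain the maximum in (2), and put $a=\min\{u_k,o_k\}$. Define $v\in\mathbb R^{n+1}$ by

$$v=-\mathbf 1_k\quad\text{if }o_k<u_k,\qquad v=\mathbf 1_k+\cdots+\mathbf 1_n\quad\text{otherwise.}$$

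In both cases $\Phi(v)=a$ and $\operatorname{osc}_j(v)=1\{j\ge k\}$. Lemma 2(c) then gives $\Phi(-v)=D_k-a=(K-1)a$.

Let $\mathbf p'=(2,\dots,2)$ and $p_i''=2+v_i-v_{i-1}\in\{1,2,3\}$. Suppose the durations equal $\mathbf p''$ with probability $q$ and $\mathbf p'$ otherwise. Identify a schedule with the vector $x=y(\mathbf A,\mathbf p')$. Its expected cost is

$$F_q(x)=(1-q)\Phi(x)+q\,\Phi(x-v).$$

Put $\zeta=(K-1)a/K$. By Lemma 2(c) and subadditivity, for every $x$,

$$KF_{1/K}(x)=(K-1)\Phi(x)+\Phi(x-v)\ge\Phi(-x)+\Phi(x-v)\ge\Phi(-v)=K\zeta.$$

Take $q_\pm=(1\pm2\epsilon)/K$, both of which lie in $(0,3/4]$. Since $F_q$ is affine in $q$, we have $F_{q_-}(x)+F_{q_+}(x)\ge2\zeta$ for all $x$. On the other hand,

$$F_{q_-}(0)=(1-2\epsilon)\zeta,\qquad F_{q_+}(v)=(1-q_+)a\le\zeta.$$

Because $(1+\epsilon)(2-2\epsilon)\zeta<2\zeta$, no schedule is within a factor $1+\epsilon$ of the optimum under both distributions. A method as in the theorem therefore gives a test between them with both error probabilities at most $\delta$.

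The relative entropy of one sample under $q_-$ with respect to $q_+$ is at most

$$\frac{(q_+-q_-)^2}{q_+(1-q_+)}\le\frac{64\epsilon^2}K.$$

The Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2) states that the two error probabilities of any test between distributions $P$ and $P'$ sum to at least $\frac12\exp(-\operatorname{KL}(P\,\|\,P'))$. Hence $2\delta\ge\frac12\exp(-64N\epsilon^2/K)$, which is the claimed bound. ∎

### Proof of Remark 13

With a due date, the derivative in the proof of Lemma 3 is nonnegative on the subspace $\{d:d_0=d_n\}$. Separation within that subspace gives indices $J_j$ with

$$\sum_jw_j\mu^{(j)}=\mathbf c+\tau(\mathbf 1_n-\mathbf 1_0)$$

for some real $\tau$. The last coordinate gives $0\le o_n+\tau\le w_n=o_n+u_n$, so $|\tau|\le\max\{u_n,o_n\}$.

Feasible displacements have $d_0=d_n=0$, so the first relation in (16) still holds. The third is unchanged. Since $|y_n-y_0|\le m_n(y)-y_0+s_n(y)\le\Phi(y)/\nu$, the second becomes

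$$\sum_jw_j\rho_j=F^*-\tau\,\mathrm E(y_n-y_0)\le\chi F^*.$$

Lemmas 4–9 use only that $y$ is integrable and that $J$ is a maximizing index, so they still apply. Taking $\lambda=\sqrt{K/(\chi N)}$ gives (17) with $\chi K$ in place of $K$. The rest of the proof of Theorem 10 is the same. ∎
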